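\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}

\title{The least probability that the sum in sampling without replacement exceeds its mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X_P$ be the sum of $k$ elements drawn without replacement from a population $P$ of $n\ge 100$ real numbers which add up to zero and are not all zero. We prove that $\Prb(X_P>0)\ge \frac{k(n-k)}{n(n-1)}$ for every $k\ne n/2$. This bound is attained. If $2\le k\le n-2$ and $|n-2k|\ge2$, it is attained only by populations with exactly two non-zero entries. We also prove that $\Prb(X_P\ge0)\ge \frac14-\frac1{\sqrt n}$ for $n/3\le k\le 2n/3$, where the constant $\frac14$ is best possible.
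\end{abstract}

\noindent\emph{Keywords}: sampling without replacement; positive $k$-sums; Manickam--Mikl\'os--Singhi problem; Johnson scheme; majorization

\noindent\emph{MSC (2020)}: 60E15; 05D05; 62D05

\section{Introduction}
\subsection{Notation}

We write $[n]=\{1,\ldots,n\}$ and $Y^+=\max\{Y,0\}$. A \emph{population} is a non-zero vector $P=(x_1,\ldots,x_n)\in\mathbb{R}^n$ with $\sum_i x_i=0$. Given $k\in[n-1]$, let $\I$ be a uniformly random $k$-subset of $[n]$, and put $X_P=\sum_{i\in\I}x_i$. Throughout,
\[
m=n-k,\qquad r=m-k,\qquad p=\frac kn,\qquad q=\frac mn,\qquad \tau=\frac{km}{n(n-1)}.
\]
A direct calculation gives
\begin{equation}\label{moments}
\Exp(X_P\one_{\{i\in\I\}})=\tau x_i \qquad\text{and}\qquad \Exp(X_P^2)=\tau\sum_i x_i^2 .
\end{equation}
More generally, an \emph{$(N,K)$-sum} is a random variable $c+\sum_{i\in\mathbb{S}}y_i$, where $c,y_1,\ldots,y_N$ are arbitrary reals and $\mathbb{S}$ is a uniformly random $K$-subset of $[N]$. Passing to the complement of $\mathbb S$ shows that it is also an $(N,N-K)$-sum. We set
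\[
a(N,K)=\frac{K(N-K-1)}{N(N-1)}.
\]

\subsection{Related work and main results}

How small can $\Prb(X_P>0)$ be, for given $n$ and $k$? Ai, Ku\v{z}elka and Pelekis used Schur convexity to obtain a bound that places no restriction on the two parameters.

\begin{theorem}[Ai, Ku\v{z}elka and Pelekis~\cite{AKP}]\label{thm_AKP}
For every population $P$ of size $n$ and every $k\in[n-1]$,
\[
\Prb(X_P>0)\ge \frac{e^{-1/3}}{8\sqrt{2\pi}}\cdot\frac kn\cdot\sqrt{\frac{n-k}{nk}} .
\]
\end{theorem}

The event $\{X_P\ge0\}$ has a longer history. The Manickam--Mikl\'os--Singhi (MMS) conjecture states that $\Prb(X_P\ge0)\ge k/n$ for $n\ge4k$. This inequality is classical when $k$ divides $n$~\cite{BM}, and Pokrovskiy~\cite{Pok} proved it for $n\ge10^{46}k$. The conjecture was recently settled by Fan and Chen~\cite{FC}, by Iarovikova, Kupavskii and Tian~\cite{IKT}, and by Wen and Lv~\cite{WL}. Liu~\cite{Liu} then extended the inequality to $n>10k/3$. One step in~\cite{IKT} is the following improvement of Theorem~\ref{thm_AKP}, which is the best bound for all $k$ that we know of.

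\begin{theorem}[Iarovikova, Kupavskii and Tian~{\cite[(5)]{IKT}}]\label{thm_IKT}
For every population $P$ of size $n$ and $2\le k\le n/2$,
\[
\Prb(X_P>0)\ge\frac{k(n-k-1)}{n(n-1)} .
\]
\end{theorem}

The restriction $k\le n/2$ is harmless, because replacing $(P,k)$ by $(-P,n-k)$ preserves the distribution of $X_P$. For $n=2k$, Theorem~\ref{thm_IKT} is attained by $P=(k-1,k-1,-1,\ldots,-1)$. Our main result finds the exact minimum for every other sample size, once $n\ge100$.

\begin{theorem}\label{main}
Let $P$ be a population of size $n\ge100$, and let $k\in[n-1]$ with $k\neq n/2$. Then
\begin{equation}\label{main_ineq}
\Prb(X_P>0)\ge\frac{k(n-k)}{n(n-1)} .
\end{equation}
Equality holds if $P$ has exactly two non-zero entries. If $2\le k\le n-2$ and $|n-2k|\ge2$, it holds for no other population.
\end{theorem}

Equivalently, at least $\binom{n-2}{k-1}$ of the $k$-subsets have positive sum. Symmetry gives a sharp upper bound as well.

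\begin{corollary}\label{cor}
Under the hypotheses of Theorem~\ref{main}, we have $\Prb(X_P\ge0)\le 1-\frac{k(n-k)}{n(n-1)}$.
\end{corollary}

Part of~\eqref{main_ineq} follows from earlier work. Deleting a negative entry leaves $n-1$ numbers with positive sum, so the MMS inequality for $(n-1,k)$ implies~\eqref{main_ineq} for $(n,k)$. This covers $k\mid n-1$ and $n-1>10k/3$. The inequality is therefore new when $k/n$ lies between roughly $0.3$ and $0.7$, a range in which the MMS inequality is false in general. Our proof treats all $k$ and does not use the solution of the MMS conjecture. We also mention two related results. Wen and Lv~\cite[Theorem~1.4]{WL} proved the analogous bound $p(1-p)$ when the entries are selected independently. Mogilnykh, Vorob'ev and Valyuzhenich~\cite{MVV} determined the minimum of $\Prb(X_P\ne0)$.

Our second result concerns $\Prb(X_P\ge0)$ for $2k\le n\le 3k$. The bound that~\cite{IKT} provides on this interval is that of Theorem~\ref{thm_IKT}. It equals $pq+O(1/n)$, and so falls to about $2/9$. For large $n$ we improve its leading term.

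\begin{theorem}\label{main2}
Let $P$ be a population of size $n\ge100$, and suppose that $2k\le n\le3k$. Then
\[
\Prb(X_P\ge0)\ \ge\ \frac{pq}{q+2p^2}-\frac1{\sqrt n}\ \ge\ \frac14-\frac1{\sqrt n}.
\]
\end{theorem}

By symmetry, the last bound holds for $n/3\le k\le 2n/3$. The constant $\frac14$ cannot be increased: for $n=2k+1$, the known example $P=(2,\ldots,2,1-2k,1-2k)$ (see~\cite{BM,MM}) has $\Prb(X_P\ge0)=\frac{k+1}{4k+2}$.

\subsection{Organization}

Theorem~\ref{main} is proved in Section~\ref{sec:main}. We study the probability of a positive sum conditional on whether one given entry is sampled. In a counterexample these probabilities would be too small for the second moment of $X_P^+$, unless $k/n$ is close to $1/2$ and two entries dominate the population. That last situation is handled directly. Theorem~\ref{main2} is proved in Section~\ref{sec:second}, and Section~\ref{sec:remarks} discusses the small values of $n$ that remain open.

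\section{Proof of Theorem~\ref{main}}\label{sec:main}

From now on $k\le n/2$, and we abbreviate
\[
X=X_P,\qquad \theta=\Prb(X>0),\qquad \mu=\Exp(X^+),\qquad Q=\Exp\big((X^+)^2\big).
\]
The Cauchy--Schwarz inequality gives $\mu^2\le\theta Q$. Our starting point is the moment inequality behind Theorem~\ref{thm_IKT}. Its short proof is recalled in Appendix~\ref{app}.

\begin{lemma}[{\cite[Corollary~8]{IKT}}]\label{lem_IKT}
If $Y$ is an $(N,K)$-sum with $2\le K\le N/2$, then
\[
a(N,K)\,\Exp\big((Y^+)^2\big)\le \big(\Exp Y^+\big)^2-\frac{K}{N-1}\,\Exp Y\cdot\Exp Y^+ .
\]
\end{lemma}

If $\Exp Y^+>0$, Lemma~\ref{lem_IKT} and the Cauchy--Schwarz inequality yield
\begin{equation}\label{tail}
\Prb(Y>0)\ge a(N,K)\cdot\frac{\Exp Y^+}{\Exp Y^+-\frac K{N-1}\Exp Y}.
\end{equation}
In particular,
\begin{equation}\label{tail0}
\Prb(Y>0)\ge a(N,K)\quad\text{if $\Exp Y\ge0$ and $Y$ is not identically zero.}
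\end{equation}

For each $i$ with $x_i\ne0$, let $B_i$ be the event $\{i\in\I\}$ if $x_i>0$, and the event $\{i\notin\I\}$ if $x_i<0$. Put
\[
p_i=\Prb(B_i)\in\{p,q\}\qquad\text{and}\qquad \theta_i=\Prb(X>0\mid B_i).
\]
Sums involving these quantities run over the non-zero entries. Since $\sum_ix_i=0$, we have
\begin{equation}\label{expand}
X=\sum_i|x_i|\,(\one_{B_i}-p_i).
\end{equation}

The next lemma shows that the $\theta_i$ cannot all be small. The random transposition in its proof is also used in~\cite[Lemma~10]{IKT}, and related exchange inequalities appear in~\cite{IKT,WL}.

\begin{lemma}\label{lem_exchange}
For every $i$ with $x_i\neq0$,
\begin{equation}\label{exch}
-\frac{(1-p_i)\mu}{n-1}\ \le\ \Exp(X^+\one_{B_i})-p_i\mu\ \le\ \tau|x_i|\theta_i+\frac{p_i\mu}{n-1}.
\end{equation}
Consequently,
\begin{equation}\label{exch_sum}
Q\le\tau\sum_ix_i^2\theta_i+\frac{\mu}{2(n-1)}\sum_i|x_i| .
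\end{equation}
\end{lemma}

\begin{proof}
Draw $\I$ conditionally on $B_i$, and apply to it the transposition $(i\;j)$, where $j\in[n]$ is uniform and independent of $\I$. The resulting set contains $i$ with probability $p$, and its distribution is symmetric in the other indices. It is therefore a uniform $k$-set. Its sum $X'$ satisfies
\[
\Exp(X'\mid\I)=\frac{n-1}{n}X-(1-p_i)|x_i| .
\]
Indeed, the expected change is $\frac1n\sum_{j\notin\I}(x_j-x_i)$ if $i\in\I$, and $\frac1n\sum_{j\in\I}(x_i-x_j)$ otherwise. Since $(X')^+\ge X'\one_{\{X>0\}}$, we get
\[
\mu\ge\frac{n-1}{n}\Exp(X^+\mid B_i)-(1-p_i)|x_i|\theta_i .
\]
Multiplying by $np_i/(n-1)$ gives the upper bound in~\eqref{exch}. If we condition on $B_i^c$ instead, then $\Exp(X'\mid\I)=\frac{n-1}nX+p_i|x_i|$. Hence $\mu\ge\frac{n-1}n\Exp(X^+\mid B_i^c)$, which is the lower bound.

By~\eqref{expand}, $Q=\Exp(X^+X)=\sum_i|x_i|\big(\Exp(X^+\one_{B_i})-p_i\mu\big)$. Since $\sum_ip_i|x_i|=\frac12\sum_i|x_i|$, we obtain~\eqref{exch_sum}.
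\end{proof}

In the other direction, a large $\theta_i$ forces $\theta$ to be large. For a negative entry, the trivial bound $\theta\ge q\theta_i$ will do. For a positive entry, we look inside the complement of a sample with non-positive sum. This idea goes back to Manickam and Mikl\'os~\cite{MM}; see also~\cite[(7), (8)]{IKT}.

\begin{lemma}\label{lem_compl}
Suppose that $k,r\ge2$ and $x_i>0$. Let $\zeta_i$ be the probability, given $B_i$, that the sample contains every non-zero entry. Then
\[
\theta\ge p\left(1-\frac{k}{m-1}(1-\theta_i)-\frac{r-1}{m-1}\,\zeta_i\right).
\]
\end{lemma}

\begin{proof}
Draw $\I$ conditionally on $B_i$, and then draw a uniform $k$-subset $\I'$ of $[n]\setminus\I$. The set $\I'$ is uniform among the $k$-sets avoiding $i$. With probability $1-\theta_i-\zeta_i$, the $m$ entries outside $\I$ have non-negative sum and are not all zero. Given such an $\I$, the sum over $\I'$ is an $(m,\min\{k,r\})$-sum to which~\eqref{tail0} applies. It is positive with probability at least
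\[
\frac{kr-\min\{k,r\}}{m(m-1)}\ge\frac{k(r-1)}{m(m-1)} .
\]
Thus $\theta\ge p\theta_i+p\,\frac{r-1}{m-1}(1-\theta_i-\zeta_i)$, which is the claim.
\end{proof}

The following lemma deals with two sample sizes, and with the populations for which $\zeta_i$ is not negligible.

\begin{lemma}\label{lem_sparse}
\emph{(i)} If $k$ divides $n-1$, then $\theta\ge\tau$.

\emph{(ii)} If $n\ge14$, $k\ge2$, and $P$ has between three and seven non-zero entries, then $\theta>\tau$.
\end{lemma}

\begin{proof}
(i) This is the partition argument of~\cite{BM}. Delete a negative entry and partition the others at random into blocks of size $k$. Some block has positive sum, so at least $\frac k{n-1}\binom{n-1}{k}=\tau\binom nk$ of the $k$-sets have positive sum.

(ii) Fix seven entries that include all the non-zero ones, and let $N_j$ count their $j$-subsets with positive sum. By (i), $N_j\ge\binom5{j-1}$ for $j=1,2,3$. Changing signs and taking complements gives the same bound for $j=4,5,6$. If $N_1=1$, there is one positive entry and there are at least two negative ones, so $N_2=6$. Hence the bound is strict for $j=1$ or for $j=2$. The number of $k$-sets with positive sum is therefore
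\[
\sum_{j=1}^6N_j\binom{n-7}{k-j}>\sum_{j=1}^6\binom5{j-1}\binom{n-7}{k-j}=\binom{n-2}{k-1}=\tau\binom nk.\qedhere
\]
\end{proof}

Part (i) proves Theorem~\ref{main} for $k=1$ and for $n=2k+1$. A population with exactly two non-zero entries has $\theta=\tau$. By part (ii), it remains to derive a contradiction from the following assumptions, which we now adopt:
\begin{equation}\label{standing}
n\ge100,\qquad k\ge2,\qquad r\ge2,\qquad P\text{ has at least eight non-zero entries},\qquad\theta\le\tau .
\end{equation}

Rescale $P$ so that $\mu=\tau$, and put
\[
\lambda=Q/\tau,\qquad S=\sum_ix_i^2,\qquad \delta=\frac1{2(n-1)} .
\]
By~\eqref{moments}, $\tau|x_i|=\Exp(X\one_{B_i})\le\mu$. From $\mu^2\le\theta Q$ we get $\lambda\ge1$. By Lemma~\ref{lem_IKT}, both $X^+$ and $(-X)^+$ have second moment at most $\frac m{m-1}\tau\le1.02\,\tau$. Hence $\lambda\le 1.02$ and $S\le\lambda+1.02$. Together with~\eqref{exch_sum}, this gives
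\begin{equation}\label{basic}
|x_i|\le1,\qquad \lambda\ge1,\qquad S\le\min\{2.02\lambda,\,2.04\},\qquad \lambda\le\sum_ix_i^2\theta_i+\delta\sum_i|x_i| .
\end{equation}

\begin{lemma}\label{lem_kappa}
Under~\eqref{standing}, every $\theta_i$ is at most
\[
\kappa:=\frac{k-1}{n-1}+\frac1k+0.001 .
\]
Moreover, $p>0.43$.
\end{lemma}

\begin{proof}
If $x_i<0$, then $\theta_i\le\tau/q=\frac k{n-1}\le\kappa$. If $x_i>0$, then $\zeta_i\le p^7$. Since $\tau=p\big(1-\frac{k-1}{n-1}\big)$, Lemma~\ref{lem_compl} gives
\[
\theta_i\le1-\frac{(k-1)(m-1)}{k(n-1)}+\frac rk\,p^7=\frac{k-1}{n-1}+\frac1k+(1-2p)p^6 .
\]
The last term is largest at $p=3/7$, where it is less than $0.001$. This proves the first claim.

Suppose that $k=2$, and let $x_i$ be a largest entry. Since $\theta_i\le\kappa<0.52$, more than $n/3$ entries are at most $-x_i$. As the total is zero, more than $n/3$ entries are positive. These form more than $n-2$ pairs, contrary to $\theta\le\tau$.

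Suppose that $3\le k\le0.43n$. By convexity in $k$,
\[
\kappa\le\frac kn+\frac1k+0.001\le0.43+\frac1{43}+0.001<0.455 .
\]
Then~\eqref{basic} gives $\lambda\le\kappa S+\delta\sqrt{nS}\le(2.02\cdot0.455+0.072)\lambda<\lambda$, which is impossible.
\end{proof}

When $p$ is close to $1/2$, the bound $\theta_i\le\kappa$ is no longer enough. We improve it for small entries by applying~\eqref{tail} on the event $B_i^c$.

\begin{lemma}\label{lem_linear}
Under~\eqref{standing}, we have $\theta_i\le0.258+0.262\,|x_i|$ whenever $x_i\ne0$.
\end{lemma}

\begin{proof}
Put $t=|x_i|$ and $w=1-\frac{np_i}{n-1}$. By~\eqref{moments},~\eqref{exch} and Lemma~\ref{lem_kappa},
\[
\Exp(X\one_{B_i^c})=-\tau t\qquad\text{and}\qquad\Exp(X^+\one_{B_i^c})\ge\tau(w-\kappa t).
\]
Given $B_i^c$, the variable $X$ is an $(n-1,K)$-sum, with $K=k$ if $x_i>0$ and $K=k-1$ if $x_i<0$. In both cases $\frac K{n-2}\le\frac{k+1}{n-1}\le\kappa$. If $w>\kappa t$, then~\eqref{tail} gives
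\[
\Prb(X>0\mid B_i^c)\ge a(n-1,K)\,\frac{w-\kappa t}{w-\kappa t+\frac{K}{n-2}t}\ge a(n-1,K)\left(1-\frac{\kappa t}{w}\right).
\]
The final bound holds trivially if $w\le\kappa t$. We insert it into $p_i\theta_i+(1-p_i)\Prb(X>0\mid B_i^c)\le\tau$ and obtain
\begin{align*}
\theta_i&\le\frac{km}{(n-1)(n-2)}+\frac{m(m-2)}{(m-1)(n-2)}\,\kappa t&&\text{if }x_i>0,\\
\theta_i&\le\frac{k\left(m-1+\frac{k-1}m\right)}{(n-1)(n-2)}+\frac{k(m-1)}{m(n-2)}\,\kappa t&&\text{if }x_i<0.
\end{align*}
Each constant term is at most $\frac{n^2}{4(n-1)(n-2)}<0.258$. Since $p>0.43$, we have $\frac{m-1}{n-2}<0.572$, and each coefficient of $t$ is at most
\[
\frac{m-1}{n-2}\,\kappa\le\frac{(k-1)(m-1)}{(n-1)(n-2)}+0.572\left(\frac1{0.43n}+0.001\right)\le\frac14-\frac1{4n}+\frac{1.34}{n}+0.0006<0.262 .\qedhere
\]
\end{proof}

A majorization argument now shows that two entries carry most of the variance. Relabel the entries so that $|x_1|\ge|x_2|\ge\cdots\ge|x_n|$.

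\begin{lemma}\label{lem_two}
Under~\eqref{standing}, we have $x_1^2+x_2^2>1.6$, and hence $\sum_{i\ge3}x_i^2<0.44$.
\end{lemma}

\begin{proof}
Let $h(s)=0.262\,s^{3/2}+\delta s^{1/2}$. By~\eqref{basic} and Lemma~\ref{lem_linear},
\begin{equation}\label{hsum}
\sum_ih(x_i^2)\ge\lambda-0.258\,S\ge1-0.258\cdot2.02>0.478 .
\end{equation}
Define $\Psi(s)=h(s)$ for $s\ge0.44$, and $\Psi(s)=s\,h(0.44)/0.44$ for $0\le s\le0.44$. For $s\ge0.44$ we have $h''(s)>0$ and $h'(s)>h(s)/s$, so $\Psi$ is increasing and convex. With $t_0=\sqrt{0.44}$ and $0\le t\le t_0$,
\[
h(t^2)-\Psi(t^2)=\left(1-\frac t{t_0}\right)\big(\delta t-0.262\,t_0t^2\big)\le\frac{\delta^2}{4\cdot0.262\,t_0}<1.5\,\delta^2 .
\]
Suppose that $x_1^2+x_2^2\le1.6$. By~\eqref{basic}, each partial sum of the decreasing sequence $(x_i^2)$ is at most the corresponding partial sum of $(1,\,0.6,\,0.44,\,0,\ldots,0)$. The Tomi\'c--Weyl inequality for weak majorization (see~\cite{MOA}) gives $\sum_i\Psi(x_i^2)\le h(1)+h(0.6)+h(0.44)$. Therefore
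\[
\sum_ih(x_i^2)\le0.262\cdot1.757+2.44\,\delta+1.5\,n\delta^2<0.473+0.004,
\]
contrary to~\eqref{hsum}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Assume~\eqref{standing}. Lemma~\ref{lem_two} and $|x_1|\le1$ give $x_1^2>0.8$, $x_2^2>0.6$ and $|x_1|+|x_2|>1+\sqrt{0.6}>1.77$. Let $c=-\frac{x_1+x_2}{n-2}$ be the mean of the other entries, and put $y_i=x_i-c$. Then
\[
\sum_{i\ge3}y_i=0\qquad\text{and}\qquad\sum_{i\ge3}y_i^2<0.44 .
\]
The numbers $y_1,y_2$ have the same signs as $x_1,x_2$, and $|y_1|+|y_2|\ge|x_1|+|x_2|$. Also $y_1^2-y_2^2=\frac n{n-2}(x_1^2-x_2^2)\ge0$.

\medskip\noindent\emph{Case 1: at least one of $x_1,x_2$ is positive.} Write
\[
X=|y_1|(\one_{B_1}-p_1)+|y_2|(\one_{B_2}-p_2)+Y,\qquad Y=\sum_{i\in\I,\ i\ge3}y_i .
\]
Given $\I\cap\{1,2\}$, the variable $Y$ is an $(n-2,K)$-sum with $k-2\le K\le k$. It has mean zero and, by~\eqref{moments}, variance at most $\frac{98}{4\cdot97}\cdot0.44<0.112$.

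On $B_1\cap B_2$, the mean of $X$ is at least $1.77p>0.76$. Cantelli's inequality gives
\[
\Prb(X\le0\mid B_1\cap B_2)\le\frac{0.112}{0.112+0.76^2}<\frac16 .
\]

On $B_1\cap B_2^c$, the mean of $X$ is $(1-p_1)|y_1|-p_2|y_2|$. This is positive if $x_1,x_2>0$. If the signs differ, then $1-p_1=p_2$, so the mean is non-negative and vanishes only when $x_1+x_2=0$. In that event $y_i=x_i$ for all $i$, and $Y$ is not identically zero because $P$ has at least eight non-zero entries. So~\eqref{tail0} applies. The ratio $s=K/(n-2)$ lies in $[0.418,\,0.5]$, and hence
\[
\Prb(X>0\mid B_1\cap B_2^c)\ge a(n-2,K)=s(1-s)-\frac{s^2}{n-3}>0.24 .
\]

Finally, $\Prb(B_2\mid B_1)\ge v$, where $v=\frac{k-1}{n-1}<\frac12$. Since $k>43$, it follows that
\[
\theta_1\ge\tfrac56v+0.24(1-v)>v+0.036>\kappa ,
\]
which contradicts Lemma~\ref{lem_kappa}.

\medskip\noindent\emph{Case 2: $x_1$ and $x_2$ are negative.} To draw $\I$ conditionally on $B_1$, discard the index $1$ and a uniform $(r-1)$-subset $J$ of $\{2,\ldots,n\}$, and then choose $k$ of the remaining $2k$ indices. Let $Z=\sum_{j\in J}x_j$. If $Z<|x_1|$, the remaining entries have positive sum, so at least one of any two complementary halves has positive sum. Thus
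\[
\theta_1\ge\tfrac12\,\Prb(Z<|x_1|).
\]
Since $x_2<c\le\frac{2|x_1|}{n-2}$ and $\frac{r-1}{n-2}\le\frac rn=1-2p$, we have
\[
Z\le2(1-2p)|x_1|+Z',\qquad Z'=\sum_{j\in J,\ j\ge3}y_j .
\]
Here $Z'$ is the sum of a sample of size $r-1$ from $(0,y_3,\ldots,y_n)$. By~\eqref{moments} and Chebyshev's inequality,
\[
\Prb(Z\ge|x_1|)\le\frac{(r-1)\,2k}{(n-1)(n-2)}\cdot\frac{0.44}{0.8\,(4p-1)^2}=\frac{r-1}{n-1}\cdot\frac n{n-2}\cdot\frac{1.1\,p}{(4p-1)^2}<\frac{r-1}{n-1}.
\]
In the last step we used $r\ge2$, $n\ge100$, and the fact that $1.1p/(4p-1)^2<0.92$ for $p\ge0.43$. Hence $\theta_1>\frac12\big(1-\frac{r-1}{n-1}\big)=\frac k{n-1}$, and so $\theta\ge q\theta_1>\tau$. This contradicts~\eqref{standing}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Theorem~\ref{main}, applied to $-P$, gives $\Prb(X_P<0)\ge\tau$.
\end{proof}

\section{Proof of Theorem~\ref{main2}}\label{sec:second}

We use the spectral decomposition of the Johnson scheme (see~\cite{Del}). Let $K\le N/2$, and give the real functions on the $K$-subsets of $[N]$ the inner product $\langle f,g\rangle=\Exp(fg)$. Define
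\[
Lf(A)=\sum_{A':\,|A\cap A'|=K-1}\big(f(A)-f(A')\big).
\]
The space of functions is an orthogonal sum $V_0\oplus\cdots\oplus V_K$, and $L$ acts on $V_j$ as multiplication by $j(N+1-j)$. Here $V_0$ consists of the constants, and $V_1$ of the $(N,K)$-sums of mean zero. If $Y$ is an $(N,K)$-sum, then $L(Y^+)\le LY$ wherever $Y>0$. Hence
\begin{equation}\label{dirichlet}
\langle Y^+,L(Y^+)\rangle\le N\,\Exp\big(Y^+(Y-\Exp Y)\big).
\end{equation}

The next lemma adapts the spectral argument of Lata{\l}a and Oleszkiewicz~\cite{LO} for the Khinchin inequality. In their setting the component of degree one vanishes by symmetry. Here we bound it by means of Lemma~\ref{lem_exchange}.

\begin{lemma}\label{lem_level}
Let $n\ge100$ and $2k\le n\le3k$. Suppose that $P$ has no zero entry, and let $\theta^*=\max_i\theta_i$. Then
\[
1-\theta^*\le\left(2+\frac8{\sqrt n}\right)\theta .
\]
\end{lemma}

\begin{proof}
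Let $W$ be the squared norm of the projection of $X^+$ onto $V_1$. By~\eqref{dirichlet}, we have $nW+2(n-1)(Q-\mu^2-W)\le nQ$. This rearranges to
\[
Q-W\le\left(2+\frac2{n-2}\right)\mu^2 .
\]
Put $H_i=\Exp(X^+\one_{B_i})-p_i\mu$ and $\varepsilon=\mu/(n-1)$. Up to sign, $H_i$ is the covariance of $X^+$ and $\one_{\{i\in\I\}}$. These covariances sum to zero, so~\eqref{moments} gives $W=\tau^{-1}\sum_iH_i^2$. By~\eqref{expand}, $Q=\sum_i|x_i|H_i$. By~\eqref{exch},
\[
(H_i+\varepsilon)(\tau\theta^*|x_i|+\varepsilon-H_i)\ge0 .
\]
Expanding, summing over $i$ and using $\theta^*\le1$, we obtain
\[
W\le\theta^*Q+\varepsilon\sum_i|x_i|+n\varepsilon^2/\tau .
\]
Let $a=a(n,k)$, so that $\tau\ge a>0.21$. Lemma~\ref{lem_IKT}, applied to $\pm X$, gives $\tau\sum_ix_i^2\le2\mu^2/a$. Hence $\sum_i|x_i|\le\sqrt{2n}\,\mu/a$. Altogether,
\[
(1-\theta^*)Q\le\left(2+\frac2{n-2}+\frac{\sqrt{2n}}{a(n-1)}+\frac n{a(n-1)^2}\right)\mu^2\le\left(2+\frac8{\sqrt n}\right)\mu^2 .
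\]
The lemma follows from $\mu^2\le\theta Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main2}]
Put $\gamma=pq/(q+2p^2)$. The inequality $\gamma\ge\frac14$ is equivalent to $(3p-1)(1-2p)\ge0$, so it holds in our range. Since $q+2p^2\ge\frac78$, we also have $\gamma\le\frac27$. If $n=2k$, then $X$ is symmetric and $\Prb(X\ge0)\ge\frac12$. If $n=2k+1$, then $q+2p^2=1-p/n$, and Lemma~\ref{lem_sparse}(i) gives $\theta\ge\tau\ge\gamma$. So let $r\ge2$.

We may perturb $P$ to a population without zero entries while keeping all negative $k$-sums negative. It therefore suffices to prove $\theta\ge\gamma-1/\sqrt n$ for such populations, and we may assume $\theta\le\frac27$. Choose $i$ with $\theta_i=\theta^*$.

Suppose first that $x_i>0$. Then $\zeta_i=0$, and $\frac m{m-1}\le1+\frac2n$. Lemmas~\ref{lem_compl} and~\ref{lem_level} give
\[
\theta\ge p-\frac{p^2}{q}\cdot\frac m{m-1}(1-\theta^*)\ge p-\frac{p^2}q\left(2+\frac9{\sqrt n}\right)\theta .
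\]
As $p^2/(q+2p^2)\le\frac14$, this implies $\theta\ge\gamma-\frac{9\theta}{4\sqrt n}\ge\gamma-\frac1{\sqrt n}$.

If $x_i<0$, then $\theta\ge q\theta^*\ge q-q(2+8/\sqrt n)\theta$. Hence
\[
\theta\ge\frac q{1+2q}-\frac{8\theta}{3\sqrt n}\ge\gamma-\frac1{\sqrt n},
\]
because $\frac q{1+2q}\ge\gamma$ is equivalent to $(1-2p)^2\ge0$.
\end{proof}

\section{Concluding remarks}\label{sec:remarks}

Theorems~\ref{thm_IKT} and~\ref{main} determine the best possible bound in Theorem~\ref{thm_AKP} for all $n\ge100$ and all $k$. The least number of positive $k$-sums is $\binom{n-2}{k-2}$ if $n=2k$, and $\binom{n-2}{k-1}$ otherwise. The extra conditions for uniqueness are needed. For $k=1$, every population with a single positive entry is extremal. For $n=2k+1$, so is the example that follows Theorem~\ref{main2}.

Some lower bound on $n$ is also needed, as the following populations show.
\begin{center}
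\begin{tabular}{c|l|c|c}
$(n,k)$ & population & positive $k$-sums & $\binom{n-2}{k-1}$\\ \hline
$(6,2)$ & three entries $1$, three entries $-1$ & $3$ & $4$\\
$(9,3)$ & three entries $2$, six entries $-1$ & $19$ & $21$\\
$(10,4)$ & five entries $1$, five entries $-1$ & $55$ & $56$\\
$(12,4)$ & three entries $3$, nine entries $-1$ & $117$ & $120$
\end{tabular}
\end{center}
We know of no other pair with $k<n/2$ for which~\eqref{main_ineq} fails, but we have not proved that this list is complete. By Theorem~\ref{main} and the results recalled in the introduction, any further exception has $n\le99$ and $2k+2\le n\le\frac{10}3k+1$.

\appendix
\section{Proof of Lemma~\ref{lem_IKT}}\label{app}

The argument is that of~\cite[Section~3]{IKT}. Put $M=N-K$, and let $Df(A)$ be the average of $f$ over the $K$-sets disjoint from $A$. The operator $D$ acts on $V_j$ as multiplication by $(-1)^j\binom Kj/\binom Mj$ (see~\cite{Del}). Consider
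\[
T=KL+M(M-1)(\mathrm{Id}-D).
\]
It vanishes on $V_0$ and has eigenvalue $N(N-1)$ on both $V_1$ and $V_2$. For $3\le j\le K$, its eigenvalue on $V_j$ is at least that on $V_2$, since $j(N+1-j)$ increases with $j$ and $\binom Kj/\binom Mj$ does not. Hence $N(N-1)\operatorname{Var}(f)\le\langle f,Tf\rangle$ for every $f$.

Take $f=Y^+$. Then $\langle f,Df\rangle\ge0$, and~\eqref{dirichlet} gives
\[
N(N-1)\big(\Exp f^2-(\Exp f)^2\big)\le KN\big(\Exp f^2-\Exp Y\cdot\Exp f\big)+M(M-1)\,\Exp f^2 .
\]
Since $N(N-1)-KN-M(M-1)=K(M-1)$, this is the desired inequality. \qed

\end{document}
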